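\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\begin{document}

\title{Synchronization with Few Shortcuts:\\
Asymptotically Ramanujan Sparsifiers of Every Weighted Network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how many links a network needs in order to keep its synchronization
properties. Take any pristine world on $n$ nodes and any set of admissible
shortcuts, both undirected and with nonnegative weights. We prove that at most
$(2\tau+o(1)n)/\eps^2$ of the shortcuts, suitably reweighted, reproduce the
Laplacian of the full network within factors $1\pm\eps$. Here $\tau<n$ is the
effective number of modes carried by the shortcuts, and $o(1)\to0$ as
$\eps\to0$, uniformly over all networks. In particular, every weighted graph
has a spectral sparsifier with average degree at most $\bar d$ and error
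$(2+o(1))/\sqrt{\bar d}$ as $\bar d\to\infty$. This asymptotically halves the
edge count of Batson, Spielman and Srivastava. The constant is that of
Ramanujan graphs, and it matches a known lower bound. The proof is one of
existence.
\end{abstract}

\maketitle

Barahona and Pecora~\cite{BP} reduced the synchronizability of a network of
identical oscillators to a bound on the ratio of its extreme nonzero Laplacian
eigenvalues. They used this criterion to study the addition of shortcuts to a
locally connected ``pristine world''~\cite{WS}, and they compared topologies by
their \textit{cost}, the number of edges needed to synchronize. Along the way
they noticed that the complete graph can lose most of its edges with little
change in its eigenratio. Their comparison raises a design question. If
geometry or technology dictates which links may be built, how many of them are
really needed?

Much is known when every pair of nodes may be linked. Numerical optimization
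points to Ramanujan graphs~\cite{DHM}. These graphs~\cite{LPS}, and large
random regular graphs~\cite{Friedman}, imitate the complete graph within
factors $1\pm\eps$ using about $2n/\eps^2$ edges, and no large unweighted
regular graph of fixed degree does better~\cite{Ma}. For a general network the
question is that of spectral sparsification~\cite{SpT,SpS}. Batson, Spielman
and Srivastava (BSS)~\cite{BSS} proved that about $4n/\eps^2$ reweighted edges
always suffice, a bound they called twice-Ramanujan. Kolla \textit{et
al.}~\cite{KMST} adapted the method, up to constant factors, to the case where
part of the network is fixed. Srivastava and Trevisan~\cite{ST} showed that
some networks need about $2n/\eps^2$ edges and asked for the right constant.
They also showed that BSS cannot be improved by any method that solves the
corresponding online problem for vectors. Chen, Shi and Trevisan~\cite{CST}
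posed the Ramanujan bound for all graphs as an open problem. We know of no
earlier improvement of the constant $4$ for general graphs.

In this paper, we show that the right constant is $2$. As $\eps\to0$, every
network can be thinned at the cost that Ramanujan graphs pay for the complete
graph. We prove this in the small-world setting, where an arbitrary pristine
world is left untouched and only the shortcuts are thinned. The leading term
of the cost then counts only the modes that the shortcuts carry.

Consider $n$ identical oscillators on an undirected graph with nonnegative
weights and global coupling strength $\sigma$. The Laplacian $G$ has
eigenvalues $0=\theta_0\le\theta_1\le\dots\le\theta_{\max}$. In the master
stability formalism~\cite{PC}, the synchronous state is linearly stable when
every $\sigma\theta_j$, $j\ge1$, lies in a set determined by the oscillator. If
that set is an interval $(\alpha_1,\alpha_2)$, the network is synchronizable
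when~\cite{BP}
\begin{equation}
\theta_{\max}/\theta_1<\alpha_2/\alpha_1\equiv\beta. \label{crit}
\end{equation}
Write $G=G^0+G^s$, where $G^0$ is the Laplacian of the pristine world and $G^s$
that of all the admissible shortcuts. With $G^+$ the pseudoinverse, set
\[
\tau=\tr(G^sG^+)\le n-1 .
\]
We write $A\preceq B$ when $B-A$ is positive semidefinite.

\medskip\noindent
\textbf{Theorem.} \textit{For every $\delta>0$ there is $\eps_0>0$ with the
following property. Let $0<\eps<\eps_0$, let $n$ be arbitrary, and let
$G^0,G^s$ be Laplacians of graphs on $n$ nodes with nonnegative weights. Then
one can give new positive weights to at most}
\[
(2\tau+\delta n)/\eps^2
\]
\textit{edges of $G^s$ so that their Laplacian $G^r$ satisfies}
\begin{equation}
(1-\eps)\,G\preceq G^0+G^r\preceq(1+\eps)\,G. \label{main}
\end{equation}

Taking $G^0=0$ gives the statement about sparsifiers in the abstract. By the
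min-max principle, Eq.~(\ref{main}) preserves every $\theta_j$ within factors
$1\pm\eps$, so it is useful for stable sets of any shape. For an interval,
suppose that $G$ satisfies Eq.~(\ref{crit}) with margin
$m=\ln(\beta\theta_1/\theta_{\max})>0$, and take $\eps$ just below
$\tanh(m/2)$. Then \textit{the pristine world can be made synchronizable with
at most}
\begin{equation}
\bigl(8\tau+o(1)\,n\bigr)/m^2 \label{cost}
\end{equation}
\textit{weighted admissible shortcuts}, where $o(1)\to0$ as $m\to0$.

As an example, give each pair of nodes the shortcut weight $q/n$. The nonzero
eigenvalues of $G$ are then $\theta_j^0+q$, the leading terms of the
perturbation series in Ref.~\cite{BP}, and
$\tau=\sum_{j\ge1}q/(\theta_j^0+q)$. For a simple ring,
$\tau/n\to\sqrt{q/(q+4)}$. The theorem realizes this spectrum within
$1\pm\eps$ with a number of shortcuts per node that is bounded in $n$. It does
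the same for the mean Laplacian of any distance-dependent shortcut law.
Independent shortcuts cannot do this on a ring, because they leave long arcs
untouched and $\theta_1\to0$~\cite{Monasson}.

The source of the factor of two is simple. An edge $uv$ contributes two
diagonal and two off-diagonal entries to the Laplacian. If its weight is varied
in a way that preserves all weighted degrees, the diagonal entries cancel, and
on the complete graph half of the variance disappears. Lemmas 1 and 2 below
show that every graph offers the same saving once a negligible set of edges is
put aside. Lemma 3 deletes edges without losing any constant factor.

The deletion step borrows several ideas. Sparsification by discrepancy methods
is due to Reis and Rothvoss~\cite{RR}. Potential-guided steps under linear
constraints appear in Refs.~\cite{PV,LWZ}, degree-preserving sparsifiers in
Refs.~\cite{Chu,LWZ}, and the counting of constraints goes back to
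Ref.~\cite{BF}. Inverse-power barriers come from Refs.~\cite{BSS,ALO}. Our
potential is modeled on Lehner's formula for the edge of a free
spectrum~\cite{Lehner}. Interpolation with a free model is used in
Refs.~\cite{BBvH,WLZ}, and we recall a potential of this type in work of
Ezeunala and Jiang on the Kadison--Singer problem.

We now give the proof. Fix a small $\delta>0$ and put
\[
p=1+\delta,\qquad \mu=n/\eps^2 .
\]
Below, $O(\cdot)$ hides absolute constants, while $C$ denotes constants that
depend only on $\delta$. We choose $\eta$ small in terms of $\delta$, with
$4\eta^{1/4}\le\delta$, and then $\eps$ small in terms of both. Since
$\tau\le n$, it suffices to reach error $(1+O(\delta))\eps$ with
$2\tau/\eps^2+O(\delta)\mu$ shortcuts, and then to rename $\eps$ and $\delta$.

Components can be treated separately, so let $G$ be connected. If
$n\le\delta/\eps^2$ there are at most $\delta\mu$ shortcuts and we keep them
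all. We may therefore assume $n>1/\eta$. The BSS theorem~\cite{BSS} implies
that, for $0<\eps'<1$, any Laplacian is approximated within $1\pm\eps'$ by
reweighting at most $5n/\eps'^2$ of its edges. Apply it to $G^s$ with
$\eps'=\delta\eps$. This changes $G$ and $\tau$ by factors $1+O(\delta\eps)$,
so we may also assume that
\begin{equation}
\text{the number of shortcuts is at most }5\mu/\delta^2. \label{pre}
\end{equation}
Let $w_e=w_{uv}$ be the weight of the shortcut $e=uv$. We use the same symbol
for a function on the nodes and for its diagonal matrix.

The weights may span many scales. The first lemma assigns to each node a scale
against which almost all shortcuts are weak.

\medskip\noindent
\textbf{Lemma 1.} \textit{There are numbers $\Gamma_u>0$ such that
$f^T\Gamma f\le f^TGf$ on a subspace of $\mathbb R^n$ of codimension at most
$2\eta n$, and all but $4n/\eta^2$ shortcuts satisfy
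$w_{uv}\le\eta\min(\Gamma_u,\Gamma_v)$.}

\smallskip\noindent
\textit{Proof.} Put $\Gamma_u=e^{z_u}$ and minimize
$\ln\det(G+\Gamma)-\eta\sum_uz_u$. The proper principal minors of a connected
Laplacian are positive. Hence this function is at least a constant plus
\[
\max_{S\ne\emptyset}\sum_{u\in S}z_u-\eta\sum_uz_u
\ \ge\ \min(1-\eta,\ \eta-1/n)\sum_u|z_u|,
\]
and a minimum exists. At the minimum, $R=(G+\Gamma)^{-1}$ satisfies
$\Gamma_uR_{uu}=\eta$ for all $u$. Thus $R^{1/2}\Gamma R^{1/2}$ has trace
$\eta n$, and at most $2\eta n$ of its eigenvalues exceed $1/2$. This gives the
first claim.

By the maximum principle, $0\le R_{uv}\le R_{vv}$. Also
$R\,\Gamma\mathbf1=\mathbf1$, which reads $\sum_uR_{uv}/R_{uu}=1/\eta$ for each
$v$. So at most $2n/\eta$ ordered pairs have $R_{uv}>R_{uu}/2$. Any other
ordered pair with $w_{uv}>\eta\Gamma_u$ has
\[
w_{uv}(R_{uu}+R_{vv}-2R_{uv})\ge w_{uv}R_{uu}/2>\eta^2/2 .
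\]
The left sides sum over the shortcuts to $\tr(G^sR)\le n$. The total number of
exceptions is therefore at most $2n/\eta+2n/\eta^2$. \hfill$\square$

\medskip
We keep the exceptional shortcuts with their weights. For small $\eps$ there
are at most $\delta\mu$ of them. Let $G^f$ be the Laplacian that they form
together with the pristine world. Call the other shortcuts \textit{light}. From
now on $w$ refers only to light shortcuts, $\sum_e$ runs over them, and
$\sum_{(u,v)}$ runs over both of their orientations.

Let $W=(w_{uv})$, $d_u=\sum_vw_{uv}$ and $D=d+\Gamma$, so that $G=G^f+d-W$. The
matrix $N=D^{-1/2}WD^{-1/2}$ satisfies
\begin{equation}
\|N\|\le1,\qquad
\tr N^2=\sum_{(u,v)}\frac{w_{uv}^2}{D_uD_v}\le\eta n. \label{N}
\end{equation}
Both bounds survive any symmetric change of the signs of its entries.

Let $\mathcal H$ be the space of functions on the nodes modulo constants, with
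squared norm $f^TGf$. For vectors and operators on $\mathcal H$, transposes and
the identity $I$ refer to this inner product. Define $b_{uv}\in\mathcal H$ by
$\langle b_{uv},f\rangle=f_u-f_v$. Then $\sum_ew_eb_eb_e^T\preceq I$.

The second lemma supplies the rates at which shortcuts will be kept. It also
splits each $b_{uv}$ into two node vectors and a remainder that is small on
average.

\medskip\noindent
\textbf{Lemma 2.} \textit{There are numbers $\zeta_u>0$, vectors
$a_u,c_u\in\mathcal H$ and an operator $Y_0\succeq2\delta I$ such that, with
$h_{uv}=b_{uv}-a_u$ and $r_{uv}=b_{uv}-c_u+c_v$,}
\begin{gather}
\sum_ew_e(\zeta_u+\zeta_v)\le2\tau+O(\delta)n, \label{La}\\
Y_0+\sum_{(u,v)}\frac{w_{uv}\,c_u^TY_0^{-1}c_u}{\zeta_u+\zeta_v}\,
h_{uv}h_{uv}^T\preceq(1+O(\delta))I, \label{Lb}\\
\sum_{(u,v)}w_{uv}\bigl(b_{uv}b_{uv}^T+h_{uv}h_{uv}^T+c_uc_u^T\bigr)
\preceq CI. \label{Lc}
\end{gather}
\textit{Moreover, every $Z\succeq0$ on $\mathcal H$ satisfies}
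\begin{equation}
\sum_ew_e\bigl(r_{uv}^TZr_{uv}+|c_u^TZc_v|\bigr)
\le C\eta^{\delta/4}\,n\,\bigl(\tr Z^p/n\bigr)^{1/p}. \label{Ld}
\end{equation}

\noindent
\textit{Proof.} Given positive $\zeta$, divide each shortcut between its ends
in the shares
\[
s_{uv}=\frac{\zeta_u+\delta\zeta_v}{(1+\delta)(\zeta_u+\zeta_v)},
\qquad s_{uv}+s_{vu}=1 .
\]
Put $\kappa_u=\sum_vw_{uv}s_{uv}$ and $L=G^f+\kappa+\delta\Gamma$. Since
$0\le\kappa\le d$, the continuous map $\zeta\mapsto((L^{-1})_{uu})_u$ takes its
values in a fixed compact box of positive vectors. By Brouwer's theorem we can
choose $\zeta$ with
\begin{equation}
\zeta_u=(L^{-1})_{uu}\quad\text{for all }u. \label{fix}
\end{equation}

When $d_u>0$, let $P_{uv}=w_{uv}s_{uv}/\kappa_u$ and
$a_u=\sum_vP_{uv}b_{uv}$. Otherwise set both to zero. Decomposing a second
moment into variance and squared mean at each node gives
\[
Q\equiv\sum_{(u,v)}w_{uv}s_{uv}h_{uv}h_{uv}^T
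=\sum_ew_eb_eb_e^T-\sum_u\kappa_ua_ua_u^T .
\]
Hence $0\preceq Q\preceq I$. Define $Y_0=(1+2\delta)I-Q$. Its quadratic form is
\begin{equation}
\langle f,Y_0f\rangle=2\delta f^TGf+f^TG^ff
+\sum_u\kappa_u\bigl(f_u-(Pf)_u\bigr)^2. \label{Y0}
\end{equation}

The form $\sum_u\kappa_u(Pf)_u^2$ has trace
$\sum_{u,v}P_{uv}w_{uv}s_{uv}/D_v\le\eta n$ relative to $D$. Combine this with
Lemma 1 and Eq.~(\ref{N}). We obtain a subspace
$\mathcal V\subset\mathbb R^n$ of codimension at most $4\sqrt\eta\,n$ on which
\begin{equation}
f^T\Gamma f\le f^TGf,\qquad |f^TWf|\le\eta^{1/4}f^TDf,\qquad
\sum_u\kappa_u(Pf)_u^2\le\sqrt\eta\,f^TDf. \label{V}
\end{equation}
Because $D\preceq\Gamma+G+W$, it follows that
\begin{equation}
f^TDf\le4f^TGf,\qquad |f^TWf|\le\delta f^TGf\qquad(f\in\mathcal V).
\label{V2}
\end{equation}
In particular $\mathcal V$ contains no nonzero constant, so it embeds in
$\mathcal H$.

To prove Eq.~(\ref{La}), note that the end with the larger $\zeta$ has the
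larger share. Thus $\zeta_u+\zeta_v\le2(\zeta_us_{uv}+\zeta_vs_{vu})$, and
\[
\sum_ew_e(\zeta_u+\zeta_v)\le2\sum_u\kappa_u\zeta_u=2\tr(\kappa L^{-1}).
\]
This is where the constant $2$ of the theorem arises. The quotient
$f^T\kappa f/f^TLf$ is always at most $1$. On $\mathcal V$, Eq.~(\ref{V2})
bounds it by
\[
\frac{f^Tdf}{f^T(G^f+d+\delta\Gamma)f}
\le\frac{f^TG^sf+\delta f^TGf}{(1-\delta)f^TGf}
\le\frac{f^TG^sf}{f^TGf}+O(\delta).
\]
The min-max principle now gives
$\tr(\kappa L^{-1})\le\tau+O(\delta)n+4\sqrt\eta\,n$, and Eq.~(\ref{La})
follows.

Let $\Pi$ be the projection of $\mathcal H$ onto $\mathcal V$ that is
orthogonal for the form $Y_0$. As $2\delta I\preceq Y_0\preceq2I$, both $\Pi$
and $I-\Pi$ have norm at most $C$. Define $c_u$ by
$\langle c_u,f\rangle=(\Pi f)_u$, using the representative of $\Pi f$ that lies
in $\mathcal V$.

For $f\in\mathcal V$, insert
$f_u^2\le(1+\delta)(f_u-(Pf)_u)^2+(1+1/\delta)(Pf)_u^2$ into $f^T\kappa f$.
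Equations (\ref{Y0})--(\ref{V2}) then give
$f^TLf\le(1+\delta)\langle f,Y_0f\rangle$. Also $f_u^2\le\zeta_uf^TLf$ by
Eq.~(\ref{fix}). Since $\Pi$ does not increase the form $Y_0$, every
$f\in\mathcal H$ satisfies
$\langle c_u,f\rangle^2\le(1+\delta)\zeta_u\langle f,Y_0f\rangle$. In other
words,
\[
c_u^TY_0^{-1}c_u\le(1+\delta)\zeta_u .
\]
As $\zeta_u/(\zeta_u+\zeta_v)\le(1+\delta)s_{uv}$, the left side of
Eq.~(\ref{Lb}) is at most $Y_0+(1+\delta)^2Q$. This proves Eq.~(\ref{Lb}).

Equation (\ref{V2}) gives
\begin{equation}
\sum_uD_uc_uc_u^T\preceq4\Pi^T\Pi\preceq CI. \label{frame}
\end{equation}
Together with $Q\preceq I$ and $s_{uv}\ge\delta/2$, this proves
Eq.~(\ref{Lc}).

For Eq.~(\ref{Ld}) we use H\"older's inequality for Schatten norms, with
conjugate exponent $p'=p/\delta\ge2$. We have $r_{uv}=(I-\Pi)^Tb_{uv}$. So
$\sum_ew_er_er_e^T$ has norm at most $C$ and rank at most $4\sqrt\eta\,n$, and
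its $p'$-norm is at most $C(\sqrt\eta\,n)^{1/p'}$. Next, let $\tilde N$ be $N$
with the signs of $c_u^TZc_v$. Then
\[
2\sum_ew_e|c_u^TZc_v|
=\tr\Bigl(Z\sum_{u,v}\tilde N_{uv}\sqrt{D_uD_v}\,c_uc_v^T\Bigr).
\]
By Eqs.~(\ref{frame}) and (\ref{N}), the inner sum has $p'$-norm at most
$C\|\tilde N\|_{p'}\le C(\eta n)^{1/p'}$. Since $1/(2p')\ge\delta/4$, both
terms obey Eq.~(\ref{Ld}). \hfill$\square$

\medskip
We can now choose the shortcuts. For a light shortcut $e=uv$, define
\[
\pi_e=\min\bigl\{1,\ \delta^3+w_e(\zeta_u+\zeta_v)/\eps^2\bigr\},
\qquad M_e=w_e/\pi_e\le Cw_e .
\]
By Eqs.~(\ref{pre}) and (\ref{La}),
\begin{equation}
\sum_e\pi_e\le2\tau/\eps^2+O(\delta)\mu. \label{count}
\end{equation}
We give $e$ the weight $M_ex_e$, where $0\le x_e\le1$ and
$\sum_ex_e=\sum_e\pi_e$. The choice $x=\pi$ is the original network. In general
the new Laplacian is represented on $\mathcal H$ by $I+\eps A(x)$, where
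\[
A(x)=\eps^{-1}\sum_eM_e(x_e-\pi_e)b_eb_e^T .
\]
The variance that remains to be spent in rounding $x$ is recorded by
\[
S_x(Z)=\eps^{-2}\sum_{(u,v)}M_{uv}^2\,x_{uv}(1-x_{uv})\,
(c_u^TZc_u)\,h_{uv}h_{uv}^T .
\]
It is essential that $S_x$ depends on $Z$ only through the $n$ numbers
$c_u^TZc_u$.

Put $K=(1+\delta)^2$. For a positive definite $Y=Y_+\oplus Y_-$ on
$\mathcal H\oplus\mathcal H$, define
\begin{align}
F(x,Y)&=\bigoplus_\pm\bigl[Y_\pm\pm A(x)+KS_x(Y_\pm^{-1})\bigr]
+\frac{\delta^3}{n}\tr(Y^{-p})\,I, \label{F}\\
J(x,Y)&=\lambda_{\max}\bigl(F(x,Y)\bigr)
+\frac{\delta^3}{\mu}\sum_ex_e(1-x_e), \label{J}
\end{align}
where $\lambda_{\max}$ is the largest eigenvalue. The definition of $\pi_e$
gives $\eps^{-2}M_e^2\pi_e(1-\pi_e)\le w_e/(\zeta_u+\zeta_v)$. Hence
Eqs.~(\ref{Lb}) and (\ref{pre}), with $Y_0\succeq2\delta I$, yield
\[
J(\pi,Y_0\oplus Y_0)\le1+O(\delta)\le2 .
\]
The terms $\pm A$ cancel in the trace of $F$. So $J\le2$ forces $\tr Y\le4n$
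and $\tr Y^{-p}\le2n/\delta^3$. By compactness, $J$ attains its minimum over
all allowed $(x,Y)$. Fix a minimizer and write $Z=Y^{-1}$. Then
\begin{equation}
\|A(x)\|\le J\le1+O(\delta),\qquad \tr Z^p\le Cn,\qquad \tr Z\le Cn.
\label{min}
\end{equation}

\medskip\noindent
\textbf{Lemma 3.} \textit{At the minimizer, at most $2\delta\mu$ shortcuts have
$0<x_e<1$.}

\smallskip\noindent
\textit{Proof.} We first vary $Y$ alone. On block-diagonal symmetric matrices
$U$, the derivative of $F$ with respect to $Y$ is $U\mapsto U-T(U)$, where
\[
T(U)=\bigoplus_\pm KS_x(Z_\pm U_\pm Z_\pm)
+\frac{p\delta^3}{n}\tr(Z^{p+1}U)\,I .
\]
The map $T$ sends every nonzero $U\succeq0$ to a positive definite matrix. By
the Perron--Frobenius theorem for cones~\cite{BePl}, its spectral radius is a
simple eigenvalue of $T$ and of its adjoint, with positive definite
eigenvectors. This eigenvalue equals $1$. Otherwise, moving $Y$ along the
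eigenvector of $T$ with a suitable sign would lower all eigenvalues of $F$.

Let $X=X_+\oplus X_-\succ0$ be the eigenvector of the adjoint, with $\tr X=1$.
Thus
\begin{equation}
X_\pm=KZ_\pm S_x^*(X_\pm)Z_\pm+\frac{p\delta^3}{n}Z_\pm^{p+1}, \label{dual}
\end{equation}
where the adjoint $S_x^*$ preserves positivity. Simplicity implies that the
range of $U\mapsto U-T(U)$ is the orthogonal complement of $X$. For every
block-diagonal symmetric $E$ we can therefore solve
\begin{equation}
U-T(U)+E=\tr(XE)\,I. \label{solve}
\end{equation}

Next we move $x$ to $x+ty$, with $y$ supported where $0<x_e<1$. Write
\[
A(x+ty)=A(x)+tA',\qquad S_{x+ty}=S_x+tS'-t^2S'' .
\]
Here $S'$ and $S''$ are obtained from $S_x$ by replacing $x_e(1-x_e)$ with
$(1-2x_e)y_e$ and $y_e^2$, respectively. Put
\[
\Delta_\pm=\pm A'+KS'(Z_\pm),\qquad \Delta=\Delta_+\oplus\Delta_- .
\]
These matrices are linear in $y$. We impose the $3n+3\le4n$ linear constraints
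\begin{gather}
\sum_vM_{uv}y_{uv}=0,\qquad c_u^TZ_\pm\Delta_\pm Z_\pm c_u=0
\qquad\text{for all }u, \label{c1}\\
\tr(Z^{p+1}\Delta)=0,\qquad\sum_ey_e=0,\qquad\sum_e(1-2x_e)y_e=0. \label{c2}
\end{gather}

Let $Y(t)=Y-t\Delta+t^2U$, so that
\[
Y(t)^{-1}=Z+tZ\Delta Z+t^2(Z\Delta Z\Delta Z-ZUZ)+O(t^3).
\]
(The remainders in $t$ need not be uniform in anything.) By Eq.~(\ref{c1}),
both $S_x$ and $S'$ vanish on $Z_\pm\Delta_\pm Z_\pm$. With Eq.~(\ref{c2}), all
first-order terms of $F$ cancel, and
\begin{gather*}
F(x+ty,Y(t))=F(x,Y)+t^2\bigl[U-T(U)+E\bigr]+O(t^3),\\
E=\bigoplus_\pm K\bigl[S_x(Z_\pm\Delta_\pm Z_\pm\Delta_\pm Z_\pm)
-S''(Z_\pm)\bigr]+\frac{\delta^3}{n}\psi I .
\end{gather*}
Here $\psi$ is the coefficient of $t^2$ in $\tr(Y-t\Delta)^{-p}$. In an
eigenbasis of $Z$, with eigenvalues $z_i$,
\[
\psi=\frac p2\sum_{i,j}\Delta_{ij}^2\,z_iz_j\,
\frac{z_i^{p+1}-z_j^{p+1}}{z_i-z_j}
\le\frac{p(p+1)}2\tr(Z^{p+1}\Delta Z\Delta).
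\]
The inequality holds because $z^p$ is convex, so that the divided difference is
at most $(p+1)(z_i^p+z_j^p)/2$. Since $(p+1)/2\le1+\delta$, Eq.~(\ref{dual})
gives
\[
\tr(XE)\le(1+\delta)\tr(X\Delta Z\Delta)
-K\sum_\pm\tr\bigl(X_\pm S''(Z_\pm)\bigr).
\]

Choose $U$ by Eq.~(\ref{solve}). Then $J$ changes by
$t^2[\tr(XE)-\delta^3\mu^{-1}\sum_ey_e^2]+O(t^3)$, and by minimality the
bracket is nonnegative. Write $|f|_X^2=f^TXf$, and similarly for $Z$. We have
shown that every $y$ with the stated support that obeys
Eqs.~(\ref{c1})--(\ref{c2}) satisfies
\begin{equation}
(1+\delta)\tr(X\Delta Z\Delta)\ge\sum_eg_ey_e^2,\qquad
g_e=K(\gamma_e^++\gamma_e^-)+\frac{\delta^3}{\mu}, \label{second}
\end{equation}
where
\[
\gamma_e^\pm=\eps^{-2}M_e^2\bigl(|h_{uv}|_{X_\pm}^2|c_u|_{Z_\pm}^2
+|h_{vu}|_{X_\pm}^2|c_v|_{Z_\pm}^2\bigr).
\]

We now estimate the left side of Eq.~(\ref{second}) one shortcut at a time. Fix
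a sign and drop it from $X$, $Z$, $\Delta$ and $\gamma_e$. We have
\[
b_eb_e^T=b_{uv}c_u^T+b_{vu}c_v^T+b_{uv}r_{uv}^T .
\]
The first constraint in Eq.~(\ref{c1}) preserves weighted degrees, and it gives
$\sum_{(u,v)}M_{uv}y_{uv}a_uc_u^T=0$. Hence $\Delta=\sum_ey_eB_e$, with
\begin{align*}
B_e={}&\pm\eps^{-1}M_e\bigl(h_{uv}c_u^T+h_{vu}c_v^T\bigr)
\pm\eps^{-1}M_e\,b_{uv}r_{uv}^T\\
&+K\eps^{-2}M_e^2(1-2x_e)
\bigl(|c_u|_Z^2\,h_{uv}h_{uv}^T+|c_v|_Z^2\,h_{vu}h_{vu}^T\bigr).
\end{align*}
Use the Euclidean norm $\|B\|_*^2=\tr(XBZB^T)$, for which
$\|fg^T\|_*=|f|_X|g|_Z$. Set
\begin{align*}
\xi_e&=M_e\bigl(|b_e|_X^2+|h_{uv}|_X^2+|h_{vu}|_X^2\bigr),\\
\chi_e&=\eps^{-2}M_e\bigl(|c_u|_Z^2+|c_v|_Z^2+|h_{uv}|_Z^2
+|h_{vu}|_Z^2\bigr),\\
\omega_e&=\eps^{-2}M_e\bigl(|r_e|_Z^2+|c_u^TZc_v|\bigr).
\end{align*}
Then $\gamma_e\le\xi_e\chi_e$, and the three terms of $B_e$ give
\begin{equation}
\|B_e\|_*\le(\gamma_e+\xi_e\omega_e)^{1/2}+(\xi_e\omega_e)^{1/2}
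+K\eps\,(\xi_e\chi_e^3)^{1/2}. \label{Be}
\end{equation}

By Eqs.~(\ref{Lc}), (\ref{Ld}) and (\ref{min}), and because $M_e\le Cw_e$,
\[
\sum_e\xi_e\le C,\qquad\sum_e\chi_e\le C\mu,\qquad
\sum_e\omega_e\le C\eta^{\delta/4}\mu .
\]
Markov's inequality shows that all but $\delta\mu$ shortcuts satisfy
$\xi_e\le C/\mu$, $\chi_e\le C$ and $\omega_e\le C\eta^{\delta/4}$ for both
signs, with a larger $C$. Call these shortcuts \textit{typical}. For them
Eq.~(\ref{Be}) becomes
\[
\|B_e\|_*^2\le\gamma_e+C(\eta^{\delta/8}+\eps)/\mu .
\]
As $C$ depends only on $\delta$, we may take $\eta$ and $\eps$ so small that
the last term is at most $\delta^3/(4\mu)$. Restoring the signs and using
$K\le2$,
\begin{equation}
\sum_\pm\|B_e^\pm\|_*^2\le g_e/K\qquad\text{for typical }e. \label{diag}
\end{equation}

Suppose that $\ell$ typical shortcuts have $0<x_e<1$. On vectors $y$ supported
on them, consider the positive semidefinite form
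$\sum_\pm\|\sum_ey_eB_e^\pm\|_*^2$ relative to the positive definite form
$\sum_eg_ey_e^2$. Its trace is at most $\ell/K$, by Eq.~(\ref{diag}). By
Eq.~(\ref{second}), at least $\ell-4n$ of its eigenvalues are at least
$1/(1+\delta)$. Therefore
\[
\frac{\ell-4n}{1+\delta}\le\frac{\ell}{(1+\delta)^2},
\]
and $\ell\le8n/\delta$. For small $\eps$ this is at most $\delta\mu$. Adding
the atypical shortcuts proves the lemma. \hfill$\square$

\medskip
At most $\sum_ex_e=\sum_e\pi_e$ shortcuts have $x_e=1$. Add the fractional
shortcuts of Lemma 3 and the exceptional ones of Lemma 1. By
Eq.~(\ref{count}), at most $2\tau/\eps^2+O(\delta)\mu$ shortcuts have nonzero
weight. By Eq.~(\ref{min}), the error is at most $(1+O(\delta))\eps$. The
pristine world has not been changed, and the theorem is proved.

Can any design be cheaper? Srivastava and Trevisan (Theorem 1.1 of
Ref.~\cite{ST}) proved that a weighted graph with $\bar dn/2$ edges and girth
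at least $2\bar d^{1/8}+1$ has
\begin{equation}
\theta_{\max}/\theta_1\ge1+4/\sqrt{\bar d}-O(\bar d^{-5/8})-O(1/n).
\label{lower}
\end{equation}
Following them, take $G^0=0$ and let $G^s$ be a nonbipartite Ramanujan graph of
fixed degree at least $\eps^{-4}$ and of very large girth~\cite{LPS}. Its
eigenratio is $1+O(\eps^2)$. A reweighted subnetwork that preserves every
$\theta_j$ within $1\pm\eps$ has eigenratio at most $1+2\eps+O(\eps^2)$. Suppose
that it had fewer than $(2-\delta)n/\eps^2$ edges. We could reach that number
by adding admissible edges of negligible weight, and this would contradict
Eq.~(\ref{lower}) for small $\eps$. Together with the theorem, this determines
the worst case: \textit{the least number of edges per node that suffices to
preserve the Laplacian spectrum of every weighted network within $1\pm\eps$ is
$(2+o(1))/\eps^2$ as $\eps\to0$.} The same example, with $\beta\to1$, shows
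that the $8$ in Eq.~(\ref{cost}) is the best constant valid for all $\beta$. We
do not claim that it is the best for one fixed oscillator.

These results leave several questions of design open. The proof uses a fixed
point and a global minimum, and we have not given an efficient algorithm. The
convergence that it provides as $\eps\to0$ is slow, so for large margins the
BSS bound remains the practical one. The shortcuts also receive unequal
weights, whereas those of Ref.~\cite{BP} are all equal. Finally, one would like
to know whether every network attains the Ramanujan error
$2\sqrt{\bar d-1}/\bar d$ at each fixed integer degree $\bar d\ge3$.

\begin{thebibliography}{99}
\bibitem{BP} M. Barahona and L. M. Pecora, Phys. Rev. Lett. \textbf{89},
054101 (2002).
\bibitem{WS} D. J. Watts and S. H. Strogatz, Nature \textbf{393}, 440 (1998).
\bibitem{DHM} L. Donetti, P. I. Hurtado, and M. A. Mu\~noz, Phys. Rev. Lett.
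\textbf{95}, 188701 (2005); L. Donetti, F. Neri, and M. A. Mu\~noz, J. Stat.
Mech. P08007 (2006).
\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, Combinatorica
\textbf{8}, 261 (1988).
\bibitem{Friedman} J. Friedman, Mem. Amer. Math. Soc. \textbf{195}, No. 910
(2008).
\bibitem{Ma} J. Ma, Q. Tang, Y. Wang, and Z. Zheng, arXiv:2604.17907.
\bibitem{SpT} D. A. Spielman and S.-H. Teng, SIAM J. Comput. \textbf{40}, 981
(2011).
\bibitem{SpS} D. A. Spielman and N. Srivastava, SIAM J. Comput. \textbf{40},
1913 (2011).
\bibitem{BSS} J. Batson, D. A. Spielman, and N. Srivastava, SIAM J. Comput.
\textbf{41}, 1704 (2012).
\bibitem{KMST} A. Kolla, Y. Makarychev, A. Saberi, and S.-H. Teng, in
\textit{Proc. STOC} (2010).
\bibitem{ST} N. Srivastava and L. Trevisan, in \textit{Proc. SODA} (2018);
arXiv:1707.06364.
\bibitem{CST} A. Chen, J. Shi, and L. Trevisan, in \textit{Proc. SODA} (2022);
arXiv:2008.05648, Sec. 1.4.
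\bibitem{PC} L. M. Pecora and T. L. Carroll, Phys. Rev. Lett. \textbf{80}, 2109
(1998).
\bibitem{Monasson} R. Monasson, Eur. Phys. J. B \textbf{12}, 555 (1999).
\bibitem{RR} V. Reis and T. Rothvoss, in \textit{Proc. SODA} (2020).
\bibitem{PV} L. Pesenti and A. Vladu, in \textit{Proc. SODA} (2023).
\bibitem{LWZ} L. C. Lau, R. Wang, and H. Zhou, in \textit{Proc. SOSA} (2025).
\bibitem{Chu} T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang, in
\textit{Proc. FOCS} (2018).
\bibitem{BF} J. Beck and T. Fiala, Discrete Appl. Math. \textbf{3}, 1 (1981).
\bibitem{ALO} Z. Allen-Zhu, Z. Liao, and L. Orecchia, in \textit{Proc. STOC}
(2015).
\bibitem{Lehner} F. Lehner, Amer. J. Math. \textbf{121}, 453 (1999).
\bibitem{BBvH} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent.
Math. \textbf{234}, 419 (2023).
\bibitem{WLZ} R. Wang, L. C. Lau, and H. Zhou, arXiv:2601.08111.
\bibitem{BePl} A. Berman and R. J. Plemmons, \textit{Nonnegative Matrices in
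the Mathematical Sciences} (SIAM, Philadelphia, 1994), Chap. 1.
\end{thebibliography}

\end{document}
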